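# Bin Packing Limits Recovery in Laplacian-Based Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data often contain groups of features that lie on different manifolds. Peterfreund, Lindenbaum, Kluger and Landa proposed finding these groups by minimizing a sum of graph smoothness scores under a perplexity constraint. Their recovery theorem concerns a regularized variant with two groups. We determine how far recovery extends to the constrained objective itself. We use their noiseless product-manifold model, let the numbers of samples and features grow at arbitrary rates, and allow any perplexity sublinear in the sample size.

Let the group-specific manifolds have dimensions $m_1\le\dots\le m_K$. Global minimizers with $K$ parts misassign a vanishing fraction of the features if $m_1+m_2>m_K$. If $m_1+m_2<m_K$, their asymptotic error is at least the share of the smallest group. At equality, the outcome changes at a critical signal scale. The obstruction is that the objective rewards packing low-dimensional groups together and using the spare parts to cut a group of highest dimension. For two circles and a three-sphere, no fixed number of parts separates the circles. In further examples the error is at least $1-2/K$, or the true partition scores worse than the optimum by a factor of at least $cK^{4/9}$.

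## 1 Introduction

Laplacian eigenmaps (Belkin & Niyogi, 2003) and tSNE (van der Maaten & Hinton, 2008) represent a dataset by one neighborhood graph. When different features respond to different latent variables, this graph describes a product of manifolds, whose dimension may be too large for a useful embedding. Peterfreund et al. (2025) therefore divide the features into parts, learn a graph for each part, and minimize the sum of the smoothness scores.

Their algorithm targets an objective with a perplexity constraint (their Problem 1). Their asymptotic theory treats a variant with an entropy penalty and a normalization by part size (their Problem 2). They compute its limit for prescribed partitions, and show for two groups that the minimizers of this limit approach the truth as the bandwidth vanishes (their Theorems 1 and 2). They also propose choosing the number of parts by an elbow in the score, and expect surplus parts merely to subdivide true groups (their Appendix G).

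The natural improvement would be a recovery theorem for the constrained objective with any number of groups. We show that no such theorem holds in general, and locate the boundary. In the model of Section 2.1, with $N$ samples and perplexity $o(N)$, we prove the following.

- The objective has an explicit variational limit, whose order is set by a load-balancing problem on the dimensions (Theorem 1).
- Recovery holds when the dimensions satisfy a strict triangle inequality, and fails when it is reversed (Theorem 2). Thus $K=2$ is the largest number of groups for which recovery needs no condition on the dimensions.
- Additional parts need not help, and the elbow need not occur at $K$ (Theorem 3 and Corollary 1).
- A third group of vanishing variance can cause the failure. We find the critical order of that variance (Theorem 4).

These results do not contradict the two theorems of Peterfreund et al. The dimensions enter the limit of their variant additively, whereas only the parts of largest dimension contribute to the limit of the constrained objective.

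**Related work.** The objective builds on the Laplacian score of He et al. (2005) and is related to the variational description of tSNE affinities by Van Assel et al. (2023). Lifshitz et al. (2025) discover feature groups for feature selection. Chen et al. (2026) prove group recovery for a different objective under sub-Gaussian mixtures. We know of no earlier characterization of the minimizers studied here.

Our tools have several precedents. Penrose & Yukich (2013) prove laws of large numbers for nearest-neighbor functionals on manifolds. Their Theorem 2.2 contains the perplexity-one case of Proposition 1, and we follow their strategy of local Poisson approximation. Limits of tSNE affinities with growing perplexity appear in Auffinger & Fletcher (2023) and Murray & Pickarski (2024). Distortion formulas with dimension-dependent exponents and roots of determinants are familiar from quantization (Zador, 1982; Ge et al., 2013). The passage to minimizers follows the usual scheme of Γ-convergence (Braides, 2002).

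### 1.1 The Graph Smoothness Score

Given points $z_1,\dots,z_N$ and a perplexity $\alpha\in[1,N-1)$, define

$$
c_i=\min\Big\{\sum_{j\ne i}W_{ij}\|z_i-z_j\|^2:\ W_{ij}\ge0,\ \sum_{j\ne i}W_{ij}=1,\ -\sum_{j\ne i}W_{ij}\log W_{ij}=\log\alpha\Big\}.
$$

The *score* of the points is $N^{-1}\sum_i c_i$. For generic points, the optimal weights are the tSNE affinities.

Throughout, $N\to\infty$ and

$$\rho:=\alpha/N\to0.$$

Constant perplexity is allowed. We also assume that $\alpha\to\alpha_\infty\in[1,\infty]$. This only serves to name the constant $\kappa_m$ below; statements not involving it extend to all $\alpha=o(N)$ by taking subsequences. All manifolds are smooth, compact, without boundary, and embedded in Euclidean space.

**Proposition 1.** *Let $z_1,\dots,z_N$ be independent samples from a continuous positive density $f$ on a manifold $\mathcal M$ of dimension $m\ge1$. Then*

$$
\rho^{-2/m}\,\frac1N\sum_{i=1}^N c_i\ \longrightarrow\ \kappa_m\int_{\mathcal M}f^{1-2/m}\qquad\text{in }L^2,
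$$

*where $\kappa_m\in(0,\infty)$ depends only on $m$ and $\alpha_\infty$.*

All proofs are in Appendix A.

### 1.2 The Feature Partitioning Problem

For data $y_1,\dots,y_N\in\mathbb R^D$ and $A\subseteq[D]$, let $E(A)$ be the score of the data restricted to the coordinates in $A$. We write $L$ for the number of requested parts and reserve $K$ for the number of true groups.

**Problem 1** (Peterfreund et al., 2025). *Minimize $G(\mathcal A)=\sum_{k=1}^L E(A_k)$ over partitions $\mathcal A=(A_1,\dots,A_L)$ of $[D]$, with empty parts allowed.*

Their formulation also permits fractional assignments, but has an integral minimizer (their Proposition 3). Denote the minimum by $G_L^*$. For a fixed $\lambda\ge1$, a *$\lambda$-minimizer* is a sequence of data-dependent partitions with $G(\mathcal A)\le(\lambda+o_P(1))G_L^*$. In particular, global minimizers are $1$-minimizers.

## 2 Analysis

### 2.1 Data Model

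Fix $K\ge2$ and manifolds $\mathcal M_s\subset\mathbb R^{n_s}$ of dimensions $m_s$, with continuous positive densities $f_s$, for $s=0,\dots,K$. The manifold $\mathcal M_0$ is shared by all groups. It may be the single point $\mathbb R^0$, in which case the groups are independent. The other dimensions, called *private*, are ordered so that

$$1\le m_1\le\dots\le m_K.$$

The latent points $x_i=(x_i^{(0)},\dots,x_i^{(K)})$ are independent samples from the product density. The features form groups $I_1,\dots,I_K$ of sizes $D_s$. We let $D\to\infty$ with $N$ at any rate, with $D_s/D\to\beta_s>0$. The observations are

$$
(y_i)_d=D_s^{-1/2}\langle p_d,\xi_s(x_i)\rangle,\qquad \xi_s(x)=(x^{(s)},x^{(0)}),\qquad d\in I_s.
$$

The coefficients $p_d$ are independent of each other and of the latent points. For $d\in I_s$ they have a fixed law $\gamma_s$, which has finite second moment and gives zero mass to every hyperplane through the origin. Standard Gaussian laws give the model of Peterfreund et al.

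The *overlap matrix* of a partition has entries $q_{sk}(\mathcal A)=|I_s\cap A_k|/D_s$. For $L=K$, its *error* is

$$
\operatorname{err}(\mathcal A)=1-\frac1D\max_\pi\sum_{s=1}^K|I_s\cap A_{\pi(s)}|,
$$

where $\pi$ ranges over permutations of $[K]$.

### 2.2 The Limit Problem

For nonempty $S\subseteq[K]$, let $\mathcal M_S=\mathcal M_0\times\prod_{s\in S}\mathcal M_s$. It carries the product density $f_S$ and has dimension $m(S)=m_0+\sum_{s\in S}m_s$. Put $m(\emptyset)=0$ and

$$
\mu_L=\min_{B_1\sqcup\dots\sqcup B_L=[K]}\ \max_k m(B_k).
$$

Thus $\mu_L-m_0$ is the smallest maximum load when items of sizes $m_1,\dots,m_K$ are placed in $L$ bins.

Call a tuple of symmetric matrices $\Sigma=(\Sigma_1,\dots,\Sigma_K)$ *regular with support $S$* if $\Sigma_s\succ0$ for $s\in S$ and $\Sigma_s=0$ otherwise. If $S\neq\emptyset$, the form $Q_\Sigma(v)=\sum_{s\in S}\xi_s(v)^T\Sigma_s\xi_s(v)$ is positive definite on the ambient space of $\mathcal M_S$. With $m=m(S)$, define

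$$
V(\Sigma)=\int_{\mathcal M_S}f_S(x)^{1-2/m}\,\det\big(Q_\Sigma|_{T_x\mathcal M_S}\big)^{1/m}\,dx, \tag{1}
$$

where the determinant is taken in an orthonormal basis.

A data-dependent partition can sort features by their coefficients, and the limit must allow for this. A *soft partition* $w$ consists of measurable functions $w_{sk}(p)\ge0$ with $\sum_{k=1}^Lw_{sk}=1$. Set

$$
q_{sk}(w)=\int w_{sk}\,d\gamma_s,\qquad
\Sigma^{(k)}_s=\int w_{sk}(p)\,pp^T\,d\gamma_s(p),\qquad
S_k=\{s:q_{sk}(w)>0\}.
$$

By the hyperplane assumption, $\Sigma^{(k)}$ is regular with support $S_k$. We say that part $k$ *meets* the groups in $S_k$.

**Problem 2.** *Minimize over soft partitions*

$$
\Phi_L(w)=
\begin{cases}
\displaystyle\sum_{k:\,m(S_k)=\mu_L}V(\Sigma^{(k)})&\text{if }m(S_k)\le\mu_L\text{ for all }k,\\
+\infty&\text{otherwise.}
\end{cases}
$$

**Theorem 1.** *Fix $L\ge1$. Problem 2 attains a minimum $\Phi_L^*\in(0,\infty)$, and the following limits hold in probability.*

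1. *$\rho^{-2/\mu_L}G_L^*\to\kappa_{\mu_L}\Phi_L^*$.*
2. *For every $\lambda$-minimizer, the distance from $q(\mathcal A)$ to the compact set $\{q(w):\Phi_L(w)\le\lambda\Phi_L^*\}$ tends to zero.*
3. *If $\Phi_L(w)<\infty$, there are partitions with $q(\mathcal A)\to q(w)$ and $\rho^{-2/\mu_L}G(\mathcal A)\to\kappa_{\mu_L}\Phi_L(w)$.*

Parts of dimension below $\mu_L$ cost nothing in the limit, however many groups they mix. On the other hand, cutting a group according to the directions of its coefficients makes each piece anisotropic. In dimension at least two, this lowers the sum of the terms (1). The next results follow from these two effects.

### 2.3 Recovery of the Feature Groups

Call group $s$ *top* if $m_s=m_K$, and *low* otherwise. Let $K_{\rm top}$ be the number of top groups. For $L=K$, let $w^\circ_{sk}=\mathbf 1\{s=k\}$ be the true partition and put

$$\lambda_0=\Phi_K(w^\circ)/\Phi_K^*.$$

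This is the limiting ratio between the score of the true partition and the optimal score.

**Theorem 2.** *Let $L=K$.*

1. *If $m_1+m_2>m_K$, then for every $\lambda\ge1$, every $\lambda$-minimizer has $\operatorname{err}(\mathcal A)=o_P(1)$.*
2. *If $m_1+m_2<m_K$, then $\lambda_0>1$, and every $\lambda$-minimizer with $\lambda<\lambda_0$ has*
$$\operatorname{err}(\mathcal A)\ge\min_s\beta_s-o_P(1).$$
3. *Suppose $m_1+m_2=m_K$, and multiply the features of the top groups by a constant $a>0$. There is $a_*\in(0,\infty)$ such that $1$-minimizers have error $o_P(1)$ for $a<a_*$, while the conclusion of part 2 holds for $a>a_*$.*

Away from equality, only the private dimensions decide the outcome. The shapes, densities, group proportions, fixed group scales and shared manifold are irrelevant, as is the choice of perplexity $o(N)$.

### 2.4 Choosing the Number of Parts

One might hope to avoid the failure by requesting more parts. The next theorem shows that the additional parts can all go to the top groups.

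**Theorem 3.** *Suppose that low groups exist, and that no set of them has private dimensions summing to exactly $m_K$. Let $b$ be the least number of bins of capacity $m_K$ that hold the private dimensions of the low groups. Fix $L\ge K_{\rm top}+b$.*

*There is $c>0$ such that, with probability tending to one and after deleting $o_P(D)$ features, every $1$-minimizer has the following form. Exactly $b$ parts contain the features of the low groups. Each of the other $L-b$ parts consists of at least $cD$ features from a single top group.*

In particular, if $m_1+\dots+m_{K-1}<m_K$, then for every fixed $L$ all but $o_P(D)$ features of the first $K-1$ groups lie in one part.

The elbow is also governed by bin packing.

**Corollary 1.** *Let $B$ be the least number of bins of capacity $m_K$ that hold $m_1,\dots,m_K$. In probability, $G^*_{B-1}/G^*_B\to\infty$, while $G^*_B/G^*_L$ has a finite limit for each fixed $L\ge B$. Moreover, $B=K$ if and only if $m_1+m_2>m_K$.*

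The last unbounded drop in the score therefore occurs at $B$. If $m_1+\dots+m_{K-1}\le m_K$, then $B=2$ however large $K$ is.

## 3 Examples

### 3.1 Circles and a Sphere

Take uniform densities on unit spheres, no shared manifold, standard Gaussian coefficients, groups of equal size, and $L=K\ge3$.

**Proposition 2.**

1. *For two circles and $\mathbb S^3$,*
$$\lambda_0\ge\frac{16}{3^{4/3}(3^{4/3}-1)}>1.11.$$
*Every $1.11$-minimizer places all but $o_P(D)$ of the circle features in one part.*
2. *For $K-1$ circles and $\mathbb S^K$, every $1$-minimizer has error at least $1-2/K-o_P(1)$.*
3. *For $K-1$ circles and $\mathbb S^3$, we have $\lambda_0\ge cK^{4/9}$ for an absolute constant $c>0$.*

For comparison with part 2, placing all features in one part has error $1-1/K$. Part 3 and Theorem 2 show that no procedure can both recover the groups for all $K$ and approximate Problem 1 within a factor independent of $K$.

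### 3.2 A Faint Third Group

**Theorem 4.** *In the model of Section 2.1, let $K=3$ and $m_1+m_2<m_3$, and fix $L\ge3$. Multiply the features of group 3 by $a=a_N\in(0,1]$, and put*

$$\theta=\frac{2}{m_0+m_1+m_2}-\frac{2}{m_0+m_3}.$$

*Let $\mathcal A$ be a global minimizer for the resulting data.*

1. *If $a^2/\rho^\theta\to\infty$, one part contains all but $o_P(D)$ features of groups 1 and 2.*
2. *If $a^2/\rho^\theta\to0$, these groups are separated: $\max_k\min\{q_{1k}(\mathcal A),q_{2k}(\mathcal A)\}=o_P(1)$.*

For two circles and an independent $m$-dimensional nuisance variable with $m\ge3$, the critical variance is of order $(\alpha/N)^{1-2/m}$. At fixed perplexity, larger samples allow a weaker nuisance to merge the circles.

## 4 Discussion

The obstruction comes from adding scores of different orders of magnitude. The individual scores still identify the groups. To see this, we use the idea of reading dimension from the growth rate of a graph functional (Costa & Hero, 2004). Put $\hat m(A)=2\log\rho/\log E(A)$ when $0<E(A)<1$. Set $\hat m(A)=0$ when $E(A)=0$, and $\hat m(A)=\infty$ when $E(A)\ge1$.

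**Proposition 3.** *In the model of Section 2.1, for any dimensions, the minimizers of $\sum_{k=1}^K3^{\hat m(A_k)}$ have error $o_P(1)$.*

We make no claim that this criterion is practical. Our results are asymptotic and do not cover observation noise or perplexity proportional to $N$. They concern global and approximate minimizers, so a local search might still stop near the true partition. In the setting of Theorem 2(2), however, a sufficiently well optimized restart would have a smaller score and be selected in its place.

## A Proofs

*Proofs overview.*

1. **Appendix A.1** proves Proposition 1. Lemma 1 writes each row cost as a one-dimensional supremum, and Lemma 2 passes this supremum to a limit.
2. **Appendix A.2** proves the results of Section 2. Lemma 3 handles data-dependent partitions, and Lemma 4 shows that cutting a group strictly lowers its cost.
3. **Appendix A.3** proves the results of Sections 3 and 4.

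### A.1 Proofs of Section 1

**Lemma 1.** *Put $r_j=\|z_i-z_j\|^2$ for $j\ne i$. Then*

$$
c_i=\sup_{\epsilon>0}\Big[-\epsilon\log\Big(\frac1\alpha\sum_{j\ne i}e^{-r_j/\epsilon}\Big)\Big],
$$

*and the bracket is concave in $\epsilon$. Moreover, $c_i$ is at most the $\lceil\alpha\rceil$-th smallest $r_j$.*

*Proof.* Write $H$ for entropy. If a row has $H>\log\alpha$, move it linearly toward the point mass at a smallest $r_j$. Its cost does not increase, and its entropy reaches $\log\alpha$. We may therefore relax the constraint to $H\ge\log\alpha$. Uniform weights on the $\lceil\alpha\rceil$ nearest points then give the last claim.

The relaxed problem is convex, and the uniform row is strictly feasible, so strong duality holds. By the Gibbs variational formula, the minimum of $\sum_jW_{ij}r_j+\epsilon(\log\alpha-H)$ over probability vectors is the bracket. It is concave as a minimum of affine functions. Its limit at $\epsilon=0$ is $\min_jr_j$, which is the dual value there. □

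**Lemma 2.** *Let $\psi_n,\psi$ be finite concave functions on $(0,\infty)$, with $\psi_n\to\psi$ at all positive rationals. If $\psi(0+)$ is finite and $\psi(\epsilon)\to-\infty$ as $\epsilon\to\infty$, then $\sup\psi_n\to\sup\psi$.*

*Proof.* Convergence of finite concave functions on a dense set implies uniform convergence on compact subintervals (Rockafellar, 1970, Theorem 10.8). Hence $\liminf\sup\psi_n\ge\sup\psi$.

Choose $R>1$ with $\psi(R)<\psi(1)$. For large $n$, concavity gives $\psi_n\le\psi_n(R)$ on $[R,\infty)$. For $\delta<1$, it also gives $\psi_n\le\psi_n(\delta)+|\psi_n(\delta)-\psi_n(2\delta)|$ on $(0,\delta]$. Therefore

$$\limsup\sup\psi_n\le\sup\psi+|\psi(\delta)-\psi(2\delta)|.$$

Let $\delta\to0$. □

*Proof of Proposition 1.* Put $h=\rho^{1/m}$ and $Z_i=c_i/h^2$. By Lemma 1,

$$
Z_i=\sup_{\epsilon>0}[-\epsilon\log T_i(\epsilon)],\qquad
T_i(\epsilon)=\frac1\alpha\sum_{j\ne i}e^{-\|z_j-z_i\|^2/(\epsilon h^2)}.
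$$

*Moments.* There is $c>0$ such that every ball of radius $r\le\operatorname{diam}\mathcal M$ centered on $\mathcal M$ has probability at least $cr^m$. If $Z_1>\tau$, then $h\sqrt\tau<\operatorname{diam}\mathcal M$ and fewer than $\alpha$ other points lie within distance $h\sqrt\tau$ of $z_1$. Given $z_1$, this count is binomial with mean at least $c\tau^{m/2}\alpha/2$. For $\tau$ above a constant, Chernoff's bound gives

$$P(Z_1>\tau)\le e^{-c\tau^{m/2}/16}. \tag{2}$$

*The limit variable.* For $\varphi>0$, let $\Lambda_\varphi$ be $1/\alpha_\infty$ times a Poisson process of intensity $\alpha_\infty\varphi$ on $\mathbb R^m$. If $\alpha_\infty=\infty$, let it be $\varphi$ times Lebesgue measure. Define

$$
\psi(\epsilon)=-\epsilon\log\int e^{-\|v\|^2/\epsilon}\,d\Lambda_\varphi(v),\qquad C_\varphi=\sup_{\epsilon>0}\psi(\epsilon).
$$

Almost surely $\psi$ is finite. It is concave, being minus the perspective of a convex log-Laplace transform. It tends to $-\infty$ because $\Lambda_\varphi$ has infinite mass.

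In the Poisson case, $\psi(0+)$ is the squared distance from the origin to the nearest point, which is positive and finite. In the Lebesgue case, $\psi(0+)=0$ and $C_1=m/(2\pi e)$. In both cases $C_1>0$, and rescaling space shows that $C_\varphi$ has the law of $\varphi^{-2/m}C_1$. Set $\kappa_m=\mathbb EC_1$.

*Two-point convergence.* Condition on $z_1$ and $z_2$, which are almost surely distinct. Let $g_1,g_2$ be finite nonnegative combinations of the functions $r\mapsto e^{-r^2/\epsilon}$, and put

$$u(z)=g_1(\|z-z_1\|/h)+g_2(\|z-z_2\|/h).$$

Since $N=\alpha h^{-m}$,

$$
\mathbb E\exp\Big(-\frac1\alpha\sum_{j\ge3}u(z_j)\Big)=\Big(1-\frac{J_N}N\Big)^{N-2},\qquad
J_N=h^{-m}\int_{\mathcal M}\alpha(1-e^{-u/\alpha})f.
$$

The map $u\mapsto\alpha(1-e^{-u/\alpha})$ is $1$-Lipschitz and vanishes at zero. The $g_i$ term is exponentially small in $h^{-2}$ outside any fixed neighborhood of $z_i$, so it can be discarded there. Near $z_i$, write $z=\exp_{z_i}(hv)$. Then $\|z-z_i\|/h\to\|v\|$, and $\|z-z_i\|/h\ge\|v\|/2$ if the neighborhood is small. Dominated convergence gives

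$$
J_N\to\sum_{i=1}^2f(z_i)\int_{\mathbb R^m}\alpha_\infty\big(1-e^{-g_i(\|v\|)/\alpha_\infty}\big)\,dv,
$$

where the integrand means $g_i(\|v\|)$ if $\alpha_\infty=\infty$. This is minus the logarithm of the joint Laplace functional of independent measures $\Lambda_{f(z_1)}$ and $\Lambda_{f(z_2)}$.

The contributions of $z_1$ to $T_2$ and of $z_2$ to $T_1$ vanish. By the continuity theorem for Laplace transforms, $(T_1(\epsilon),T_2(\epsilon))_{\epsilon\in\mathbb Q_{>0}}$ converges in law to the corresponding integrals against these measures. Skorokhod's representation and Lemma 2 give convergence in law of $(Z_1,Z_2)$.

Removing the conditioning, the limit consists of two independent copies of $f(z)^{-2/m}C_1$, with $z\sim f$ independent of $C_1$. By (2), all moments converge. Hence $\kappa_m<\infty$, $\mathbb EZ_1\to\kappa_m\int f^{1-2/m}$, and

$$
\operatorname{Var}\Big(\frac1N\sum_iZ_i\Big)=\frac{\operatorname{Var}Z_1}N+\frac{N-1}N\operatorname{Cov}(Z_1,Z_2)\to0.\qquad\square
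$$

### A.2 Proofs of Section 2

For a tuple $\Sigma$ of positive semidefinite matrices, let $E_N(\Sigma)$ be the score computed with squared distances $\sum_s\xi_s(x_i-x_j)^T\Sigma_s\,\xi_s(x_i-x_j)$. It is nondecreasing in each $\Sigma_s$ and homogeneous of degree one in $\Sigma$. For every set of features $A$,

$$
E(A)=E_N(\Sigma(A)),\qquad \Sigma_s(A)=\frac1{D_s}\sum_{d\in A\cap I_s}p_dp_d^T.
$$

Let $\Sigma$ be regular with nonempty support $S$. The map $Q_\Sigma^{1/2}$ embeds $\mathcal M_S$ with Jacobian $J(x)=\det(Q_\Sigma|_{T_x\mathcal M_S})^{1/2}$, and the density on its image is $f_S/J$. Proposition 1 therefore gives, in probability,

$$\rho^{-2/m(S)}E_N(\Sigma)\to\kappa_{m(S)}V(\Sigma). \tag{3}$$

To prove convergence in probability, it suffices to find an almost surely convergent subsequence within every subsequence. By diagonalization, we may thus assume that the following hold almost surely:

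- (3) holds for all regular tuples with rational entries and nonempty support.
- The empirical law of $(p_d)_{d\in I_s}$ converges weakly to $\gamma_s$, with convergent second moments.
- Any finitely many further limits known in probability hold.

We fix such an outcome. The next lemma is then deterministic, so its sets may depend on the data in any way.

**Lemma 3.**

1. *Every sequence of partitions has a subsequence along which $q(\mathcal A)\to q(w)$ and $\Sigma(A_k)\to\Sigma^{(k)}$ for all $k$, for some soft partition $w$.*
2. *If $\Sigma(A)\to\Sigma$, where $\Sigma$ is regular with nonempty support $S$, then*
$$\liminf\rho^{-2/m(S)}E(A)\ge\kappa_{m(S)}V(\Sigma).$$
*If also $A\subseteq\bigcup_{s\in S}I_s$, the limit exists and equals the right side.*

*Proof.* The measures $D_s^{-1}\sum_{d\in A_k\cap I_s}\delta_{p_d}$ are dominated by the empirical law of group $s$. They are therefore tight, and $\|p\|^2$ is uniformly integrable under them. Along a subsequence they converge, together with their second-moment matrices. For each $s$ the limits sum to $\gamma_s$, so their densities with respect to $\gamma_s$ define $w$.

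For part 2, choose rational regular tuples $\Sigma^\pm$ with support $S$ and $\Sigma_s^-\prec\Sigma_s\prec\Sigma_s^+$ for $s\in S$. Eventually $E(A)\ge E_N(\Sigma^-)$. Under the additional assumption, eventually $E(A)\le E_N(\Sigma^+)$ as well. Apply (3) and let $\Sigma^\pm\to\Sigma$, using the continuity of $V$ on tuples with support $S$. □

We call a soft partition obtained as in part 1 a *limit point* of the sequence.

*Proof of Theorem 1.* In the weak-* topology of the spaces $L^\infty(\gamma_s)$, the soft partitions form a compact metrizable set, on which $q$ and $\Sigma^{(k)}$ are continuous. If $w^n\to w$, then eventually $S_k(w)\subseteq S_k(w^n)$. Hence $\{\Phi_L<\infty\}$ is closed.

Within this set, $m(S_k(w))=\mu_L$ forces $S_k(w^n)=S_k(w)$ eventually, so the corresponding term of $\Phi_L$ converges. All other terms are nonnegative. Thus $\Phi_L$ is lower semicontinuous, has compact sublevel sets, and attains its minimum.

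An optimal assignment in the definition of $\mu_L$ shows that $\Phi_L^*<\infty$. Conversely, given $w$, assign each group to one part that meets it. This shows that $\max_km(S_k)\ge\mu_L$, so $\Phi_L(w)>0$.

For part 3, assign each $d\in I_s$ independently to part $k$ with probability $w_{sk}(p_d)$. The law of large numbers gives $q(\mathcal A)\to q(w)$ and $\Sigma(A_k)\to\Sigma^{(k)}$. Almost surely $A_k$ contains only features from groups in $S_k$. Lemma 3 gives the contribution of each part of dimension $\mu_L$. Each remaining part is empty or contributes $O(\rho^{2/m(S_k)})=o(\rho^{2/\mu_L})$.

Finally, along a subsequence of any partitions with limit point $w$, Lemma 3 gives

$$\liminf\rho^{-2/\mu_L}G(\mathcal A)\ge\kappa_{\mu_L}\Phi_L(w). \tag{4}$$

This includes the case $\Phi_L(w)=\infty$, since $\rho^{2/m-2/\mu_L}\to\infty$ for $m>\mu_L$. Applying (4) to global minimizers, and part 3 to a minimizer of $\Phi_L$, proves part 1. It then follows from (4) that every limit point of a $\lambda$-minimizer satisfies $\Phi_L(w)\le\lambda\Phi_L^*$. This proves part 2. □

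**Lemma 4.** *Suppose a part of a soft partition has support $\{s\}$ and tuple $\Sigma$, with $m=m(\{s\})\ge2$. It can be divided into two parts with support $\{s\}$ whose tuples satisfy $V(\Sigma')+V(\Sigma'')<V(\Sigma)$.*

*Proof.* Choose $x\in\mathcal M_{\{s\}}$ and two linearly independent tangent vectors $u,v$ at $x$, viewed in $\mathbb R^{n_s+n_0}$. The ratio $R(p)=|\langle p,u\rangle|/|\langle p,v\rangle|$ is defined $\gamma_s$-almost everywhere. Its law has no atoms, because $\{R=r\}$ lies in the hyperplanes $(u\pm rv)^\perp$.

Choose $r>0$ so that both $\{R>r\}$ and $\{R<r\}$ have positive mass within the part, and divide the part accordingly. Then

$$Q_{\Sigma'}(u)>r^2Q_{\Sigma'}(v),\qquad Q_{\Sigma''}(u)<r^2Q_{\Sigma''}(v).$$

The two forms are therefore not proportional on the tangent space at $x$.

Minkowski's determinant inequality states that $\det(X+Y)^{1/m}\ge\det(X)^{1/m}+\det(Y)^{1/m}$ for positive definite $m\times m$ matrices, with equality only when they are proportional. Apply it on every tangent space. It is strict at $x$, and hence on a neighborhood of $x$. Integrating as in (1) proves the claim. □

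*Proof of Theorem 2.* Here $\mu_K=m_0+m_K$. Consider any $w$ with $\Phi_K(w)<\infty$. A part that meets a top group meets no other group. We use two observations.

**(i)** If no part meets two groups, then $w=w^\circ$ up to relabeling, because $K$ parts must cover $K$ groups.

**(ii)** If at least $K-K_{\rm top}$ parts meet low groups, then each top group occupies exactly one part. These parts alone contribute $\Phi_K(w^\circ)$, so $\Phi_K(w)\ge\Phi_K(w^\circ)$.

*Part 1.* A part meeting two groups would have dimension at least $m_0+m_1+m_2>\mu_K$. Apply (i) and Theorem 1(2).

*Part 2.* In $w^\circ$, merge groups 1 and 2. Their joint dimension is below $\mu_K$, so $\Phi_K$ is unchanged. Use the free part to divide group $K$ by Lemma 4. This strictly lowers $\Phi_K$, and hence $\lambda_0>1$.

Now let $\Phi_K(w)\le\lambda\Phi_K^*$ with $\lambda<\lambda_0$. By (ii), fewer than $K-K_{\rm top}$ parts meet low groups. Every permutation $\pi$ therefore has $q_{s,\pi(s)}(w)=0$ for some low group $s$, and

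$$1-\max_\pi\sum_s\beta_sq_{s,\pi(s)}(w)\ge\min_s\beta_s.$$

Theorem 1(2) gives the error bound. This paragraph applies whenever $\lambda_0>1$.

*Part 3.* Identify soft partitions for different $a$ by rescaling the coefficients. Where it is finite, the limit objective is $a^2\Phi^{\rm top}(w)+\Phi^{\rm low}(w)$. Here the two terms collect the contributions, at $a=1$, of parts meeting top and low groups respectively. The true partition has value $a^2T$, where $T=\Phi^{\rm top}(w^\circ)$. Since $m_1+m_2=m_K$, any part meeting two low groups contributes positively to $\Phi^{\rm low}$.

Let $\mathcal W$ consist of the $w$ of finite value for which fewer than $K-K_{\rm top}$ parts meet low groups. By (i) and (ii), every $w\notin\mathcal W$, other than a relabeling of $w^\circ$, has value greater than $a^2T$.

The argument about supports in the proof of Theorem 1 shows that $\mathcal W$ is compact and that $\Phi^{\rm low}$ is lower semicontinuous on it. By the pigeonhole principle, $\Phi^{\rm low}>0$ on $\mathcal W$, so it has a positive lower bound there. Merging groups 1 and 2 and dividing group $K$ gives an element of $\mathcal W$ with $\Phi^{\rm top}<T$. Consequently,

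$$F(\tau)=\inf_{w\in\mathcal W}\big[\Phi^{\rm top}(w)+\tau\,\Phi^{\rm low}(w)\big]-T,\qquad\tau>0,$$

is finite, concave and strictly increasing. It is negative for small $\tau$ and tends to infinity. Let $a_*^{-2}$ be its unique zero. For $a<a_*$, the relabelings of $w^\circ$ are the only minimizers. For $a>a_*$, we have $\lambda_0>1$. Theorem 1(2) and the last paragraph of part 2 finish the proof. □

*Proof of Theorem 3.* We have $\mu_L=m_0+m_K\ge2$. Let $w$ minimize $\Phi_L$. Each part is empty, meets a single top group, or meets only low groups. By the assumption on sums, parts of the last kind cost nothing.

Assigning each low group to one part that meets it gives a feasible bin packing. Hence at least $b$ parts meet low groups. If more than $b$ did, we could repack the low groups at no cost and obtain an empty part. But a minimizer has no empty part, since Lemma 4 would use it to lower the cost of a top group.

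Thus exactly $b$ parts meet low groups, and each other part has positive mass in a single top group. By compactness, the mass $\sum_sq_{sk}(w)$ of every part is bounded below uniformly over minimizers.

By Theorem 1(2), $q(\mathcal A)$ is within $o_P(1)$ of the overlap matrix of some minimizer $w$. Delete the features in $I_s\cap A_k$ whenever $q_{sk}(w)=0$. □

*Proof of Corollary 1.* We have $\mu_L=m_0+m_K$ for $L\ge B$, and $\mu_L>m_0+m_K$ for $L<B$. Apply Theorem 1(1). Finally, $B=K$ exactly when no two items fit in one bin. □

### A.3 Proofs of Sections 3 and 4

*Proof of Proposition 2.* For part 1, merge the circles, and divide the sphere features according to whether $p_1^2+p_2^2>p_3^2+p_4^2$, where subscripts now denote coordinates. The two sides are independent exponential variables of mean 2. Their maximum and minimum have means 3 and 1. By symmetry, the two pieces have matrices

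$$
\Sigma'=\tfrac14\operatorname{diag}(3,3,1,1),\qquad \Sigma''=\tfrac14\operatorname{diag}(1,1,3,3).
$$

For $x\in\mathbb S^3$, put $v=x_3^2+x_4^2$. This is uniform on $[0,1]$ when $x$ is uniform. The cofactor formula gives

$$
\det(\Sigma'|_{x^\perp})=\det(\Sigma')\,x^T(\Sigma')^{-1}x=\tfrac3{64}(1+2v).
$$

The undivided group has the identity matrix, and the merged circles cost nothing. By symmetry between the pieces,

$$
\frac1{\lambda_0}\le2\Big(\frac3{64}\Big)^{1/3}\int_0^1(1+2v)^{1/3}\,dv=\frac{3^{4/3}(3^{4/3}-1)}{16}<0.9.
$$

By observation (ii), any soft partition of value below $\Phi_3(w^\circ)$ has only one part meeting the circles. Apply Theorem 1(2).

For part 2, Theorem 3 applies with $b=K_{\rm top}=1$. Up to $o_P(D)$ features, a permutation can match only one circle group and a piece of the sphere group.

For part 3, pack the circles in pairs, leaving at most one alone. These parts cost nothing, and at least $K/2$ parts remain. Divide the sphere of coefficient directions into at most $K/2$ measurable cells of diameter at most $\delta=CK^{-1/3}$. Assign the sphere features by direction.

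Let $\Sigma$ be the matrix of one cell, and let $e$ be a direction in that cell. For unit $u\perp e$ and any $p$ assigned to the cell, $|\langle p,u\rangle|\le\delta\|p\|$. Hence all eigenvalues of $\Sigma$ except the largest are at most $\delta^2\operatorname{tr}\Sigma$. By interlacing,

$$\det(\Sigma|_{x^\perp})^{1/3}\le\delta^{4/3}\operatorname{tr}\Sigma\qquad\text{for all }x\in\mathbb S^3.$$

The traces sum to 4. Therefore $1/\lambda_0\le4\delta^{4/3}=4C^{4/3}K^{-4/9}$. □

*Proof of Theorem 4.* Write $G^a$ for the objective on the rescaled data, and keep $G$, $E$ and $G_L^*$ for $a=1$. Put $m'=m(\{1,2\})$ and $m=m(\{3\})$. Since $a\le1$, monotonicity and homogeneity give $G^a\ge a^2G$.

*Part 1.* By the proof of Theorem 3, a minimizer of $\Phi_L$ has one part with support $\{1,2\}$ and $L-1$ parts with support $\{3\}$. Let $\mathcal B$ be its realization from the proof of Theorem 1(3). By Lemma 3,

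$$
G^a(\mathcal B)=a^2(1+o_P(1))G_L^*+O_P(\rho^{2/m'})=a^2(1+o_P(1))G_L^*,
$$

where the second equality uses $a^2\rho^{2/m}/\rho^{2/m'}\to\infty$. Hence

$$G(\mathcal A)\le a^{-2}G^a(\mathcal A)\le a^{-2}G^a(\mathcal B)=(1+o_P(1))G_L^*.$$

So $\mathcal A$ is a $1$-minimizer for the unscaled data, and Theorem 3 applies.

*Part 2.* Comparison with the true partition, padded by empty parts, gives

$$
G^a(\mathcal A)=O_P\big(\rho^{2/m(\{1\})}+\rho^{2/m(\{2\})}+a^2\rho^{2/m}\big)=o_P(\rho^{2/m'}).
$$

Suppose a limit point of $\mathcal A$, defined using the unscaled coefficients, had $q_{1k},q_{2k}>0$. Lemma 3 applied to $A_k\setminus I_3$ would give $G^a(\mathcal A)\ge E(A_k\setminus I_3)\ge c\rho^{2/m'}$ along a subsequence, for some $c>0$. This is a contradiction. □

*Proof of Proposition 3.* Let $w$ be a limit point of the minimizers. The quantity $\hat m(A)$ is nondecreasing in $E(A)$. Lemma 3 therefore gives $\liminf\hat m(A_k)\ge m(S_k)$ whenever $S_k\ne\emptyset$. It also gives $\hat m(I_s)\to m(\{s\})$. Comparison with the true partition yields

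$$\sum_{k:\,S_k\ne\emptyset}3^{m(S_k)}\le\sum_{s=1}^K3^{m(\{s\})}.$$

Since $3^{u+v}>3^u+3^v$ for $u,v\ge1$, we have $3^{m(S)}\ge\sum_{s\in S}3^{m(\{s\})}$, with strict inequality when $|S|\ge2$. The sets $S_k$ cover $[K]$, so none of them can contain two groups. By observation (i), $w$ is the true partition up to relabeling. □
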